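# Population-Level Ordinal Calibration with Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ordinal classifier should output probabilities that are both *unimodal* and *calibrated*. Kim, Chung, and Jang proved that their convex ORCU loss has a unique, finite, strictly unimodal minimizer when the label is fixed. We extend this guarantee to random labels and add calibration. For every number of classes $C\ge3$ and every $\varepsilon>0$, we give an explicit convex loss on softmax logits whose expected value has a unique, finite, strictly unimodal minimizer under *every* label distribution. The minimizer is within $\varepsilon$ of the true distribution whenever that distribution is unimodal. We prove that no convex loss achieves this with $\varepsilon=0$. A second convex loss recovers unimodal distributions exactly, and is unimodal and exactly confidence-calibrated outside a null set of label distributions. Finally, we show that ORCU with barrier scale $s$ preserves unimodality up to a sharp threshold of $4s^3+O(s^2)$ classes.

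## I. Introduction

Ordered labels, such as disease grades or aesthetic ratings, are seldom determined by the input. A flexible model therefore approaches the minimizer of the loss averaged over the conditional label distribution $\eta(x)$. Calibration is a statement about how this minimizer relates to $\eta(x)$.

Kim et al. [1] call the combination of unimodality and calibration *ordinal calibration*, and propose the ORCU loss for it. Their main theorem concerns one example with label $y$ and free logits. For every barrier scale $s>0$, the minimizer is unique, finite, and strictly unimodal with mode $y$. Its KL divergence from the soft target is at most $(C-1)/s$. They point out that this is not a population guarantee. Averaging over labels is a real obstacle, because mixtures of unimodal distributions need not be unimodal.

This leads to the question we study: "*Can a loss that is convex in the softmax logits have a unimodal optimum for every label distribution, and still return that distribution whenever it is unimodal?*" It can to any prescribed accuracy, but not exactly.

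Our **key contributions** are as follows.

(i) We construct a convex loss whose optimum is unique, finite, and strictly unimodal for all label distributions. On unimodal distributions, its $\ell_1$ and KL errors against the *true* distribution are at most $\varepsilon$ (Theorem 1). This gives population calibration and accuracy bounds (Corollary 1).

(ii) We prove that $\varepsilon=0$ is impossible for convex losses, and that conditioning must deteriorate as $\varepsilon\to0$ (Theorem 2). Exact recovery and exact confidence calibration become possible once unimodality may fail on a null set (Theorem 3).

(iii) We find the sharp number of classes up to which ORCU itself preserves unimodality under random labels (Theorem 4). One added hinge term makes its optimum unimodal for every label distribution (Proposition 2).

The appendix contains the formal statements and proofs.

## II. Related Work

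### A. Architectures Enforcing Unimodality

Yamasaki [2] and Cardoso et al. [3] obtain unimodality from a special output layer. The recent UnicornNet [4] uses a two-parameter truncated normal output and recalibrates its scale in a second training stage. These methods give up the plain softmax head. We keep that head and ask what a convex loss alone can guarantee.

### B. Losses Promoting Unimodality

Soft ordinal targets are due to Díaz and Marathe [5]. Belharbi et al. [6] constrain adjacent classes through an extended log-barrier, and ORCU [1] combines the two ideas. The closest population-level analysis is by Yamasaki [7], who shows that label-dependent adjacent penalties also flatten predictions. The regularizer proposed there is designed to be minimal on the unimodal predictions and larger elsewhere. No convex function of the logits has that property, since the unimodal logit vectors have convex hull $\mathbb R^C$. We know of no earlier result with the guarantees of Theorem 1 or the obstruction of Theorem 2.

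### C. Tools from Convex and Shape-Constrained Estimation

Our constructions borrow several known ideas. Offsetting a nonconvex penalty by the curvature of a data term is used in signal processing [8]. The exponential loss estimates log-odds [9]. Log-concave kernels preserve unimodality [10], and Lemma 1 is a quantitative version of this fact. Our second loss has Fenchel–Young form [11] and uses the standard principle that convexification preserves unique global minimizers. Its optimum is the unimodal likelihood projection studied in [12], whose averaging over level sets is classical in isotonic regression [13].

## III. Graded Loss for Ordinal Calibration

Fix $C\ge3$. For logits $z\in\mathbb R^C$, write $p=\operatorname{softmax}(z)$ and $d_k=z_{k+1}-z_k$. A *loss* $\ell(z,y)$ is finite and invariant to uniform logit shifts. We view it as a function of the gap vector $d\in\mathbb R^{C-1}$, and uniqueness always refers to $d$. For $\eta$ in the probability simplex $\Delta$, the conditional risk is

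$$R_\eta(d)=\sum_{y=1}^C\eta_y\,\ell(d,y).\tag{1}$$

The per-sample setting of [1] is the case of a point mass $\eta=\mathbf e_y$.

A vector is *unimodal* if it is nondecreasing up to some index and nonincreasing afterwards. For $p$, this says that no $i<j$ has $d_i<0<d_j$. A *valley* is an index $1<k<C$ with $p_{k-1}\ge p_k\le p_{k+1}$. We call $p$ *strictly unimodal* if it has no valley. It then rises strictly and falls strictly, with at most two adjacent maximal entries.

### A. ORCU Limitations under Random Labels

Let $G(t)=e^{-t^2}$ and $Z_y=\sum_{k=1}^CG(k-y)$. The ORCU loss is

$$\ell_{\rm ORCU}(z,y)=-\sum_{k=1}^C\frac{G(k-y)}{Z_y}\log p_k+\sum_{k=1}^{C-1}\hat I(r_k).\tag{2}$$

Here $r_k=-d_k$ for $k<y$ and $r_k=d_k$ for $k\ge y$. The barrier $\hat I$ has derivative $1/(s|r|)$ for $r\le-1/s^2$ and $s$ otherwise.

No choice of $s$ answers our question. For every $s$ and $C$, some label distribution has a non-unimodal optimum. In addition, some unimodal distribution has a class probability that is misestimated by more than $0.03$ (Appx. IV-A).

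### B. Graded Regularization of Adjacent Gaps

We tie each gap to the preceding gap, without reference to the label. For $0<\varepsilon\le1$, set

$$\delta=\varepsilon/4,\qquad \mu=\delta^{C-1},\qquad \rho=\mu^4/4,\qquad V(t)=\mu^{-3}(t_+)^2,$$

where $t_+=\max(t,0)$. Let $\varphi(u)=\int_0^u\min(1,t_+/\mu)\,dt$. This smoothed hinge is convex, vanishes for $u\le0$, and has slope $1$ for $u\ge\mu$.

**Graded loss.** The objective is

$$\ell_{\rm G}(z,y)=2\sum_{k=1}^{C-1}\rho^k\Big[\delta^{|k-y|}e^{d_k/2}+\delta^{|k+1-y|}e^{-d_k/2}\Big]+\sum_{k=2}^{C-1}\rho^k\,\varphi\big(d_k+\mu-V(d_{k-1})\big).\tag{3}$$

The first sum fits the adjacent odds of a slightly smoothed label distribution. The second forces a descent after any gap that is not positive, and switches off after a clear ascent. It is nonconvex, but the weights $\rho^k$ let the fitting term for $d_{k-1}$ absorb the negative curvature of the $k$-th penalty.

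**Theoretical properties.** The loss (3) is continuously differentiable and strongly convex in $d$. For every $\eta\in\Delta$, its risk has a unique finite minimizer, and that minimizer is strictly unimodal. If $\eta$ is unimodal, then

$$p_k\propto\sum_y\delta^{|k-y|}\eta_y,\qquad \|p-\eta\|_1\le\varepsilon,\qquad D_{\rm KL}(\eta\|p)\le\varepsilon.\tag{4}$$

For $\eta=\mathbf e_y$ the unique mode is $y$, so the per-sample existence, uniqueness, and shape guarantees of [1] hold for (3) as a special case. When the conditional label distributions are unimodal, the population minimizer has calibration error and excess classification error at most $\varepsilon$ (Appx. II).

## IV. Results and Analyses

### A. Limits of Exact Recovery

**Impossibility.** Suppose a convex loss recovers every full-support unimodal distribution exactly. Then some full-support distribution has a non-unimodal optimum (Appx. III-A). The tolerance in (4) is therefore necessary.

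**Exact calibration outside a null set.** One may relax the shape requirement instead. Let $\mathcal U$ be the set of full-support unimodal distributions, and define

$$\Psi(\eta)=\sup_{q\in\mathcal U}\eta^\top\log q,\qquad \Phi(z)=\sup_{\eta\in\Delta}\big[\eta^\top z-\Psi(\eta)\big],\qquad \ell_{\rm E}(z,y)=\Phi(z)-z_y.\tag{5}$$

This *envelope loss* is convex and equals cross-entropy on unimodal logits. For almost every $\eta$, unimodal or not, its optimum is unimodal and its confidence equals the probability of being correct (Appx. III-B).

### B. Further Analysis of ORCU

**Sharp threshold.** Let $C^*(s)$ be the least $C\ge3$ for which some unimodal $\eta$ has an ORCU optimum that is not strictly unimodal. We prove (Appx. IV-B) that

$$C^*(s)=4s^3+O(s^2)\quad(s\to\infty),\qquad C^*(s)>3s-1\quad(s>0).$$

At $s=3$, the value used for images in [1], the second bound covers $C\le8$. This includes all four image benchmarks of that paper.

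**Hinge repair.** Adding $\sum_k(r_k)_+$ to (2) leaves every per-sample optimum unchanged. It makes the optimum unimodal for all $\eta$, $s$, and $C$ (Appx. IV-C).

**Table I.** Guarantees for the minimizer of the conditional risk. All five losses are convex in the logits.

| Loss | Optimum is unimodal for | Worst error on unimodal $\eta$ |
|---|---|---|
| Cross-entropy (full-support $\eta$) | unimodal $\eta$ only | $0$ |
| ORCU, as proved in [1] | point masses | not analyzed |
| ORCU, this paper | unimodal $\eta$, if $C<C^*(s)$ | above $0.03$ |
| ORCU with hinge | every $\eta$ | positive |
| Envelope loss (full-support $\eta$) | almost every $\eta$ | $0$ |
| **Graded loss** | **every $\eta$, strictly** | **at most $\varepsilon$** |

## V. Discussion and Conclusion

Our results concern minimizers over free logits. They do not address the training of a finite network, and we report no experiments. The weights in (3) span a ratio of $(4/\varepsilon)^{\Theta(C^2)}$, so the graded loss shows what is attainable but is not a practical training recipe. Theorem 2 forces the condition number to grow at least like $\varepsilon^{-1/2}$, and the optimal growth remains open. The envelope loss has no such weights, but evaluating it requires solving a convex program.

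Within this setting, the question of Section I is settled. A convex loss cannot combine universal unimodality with exact recovery. It can satisfy either requirement fully while missing the other by an arbitrarily small error or on a null set.

# Appendix

## I. Overview

**Section II** proves the main theorem and its population consequence. **Section III** proves the impossibility result and analyzes the envelope loss. **Section IV** treats ORCU. The three sections can be read independently.

## II. Structural Theory of the Graded Loss

### A. Margin of the Geometric Anchor

Set $b_k=\sum_y\delta^{|k-y|}\eta_y$ and $x_k=\log(b_{k+1}/b_k)$. For every $\eta\in\Delta$, we have $\mu\le b_k\le1$ and $|x_k|\le\log(1/\delta)$.

**Lemma 1 (Uniform margin).** *If $\eta$ is unimodal and $1<k<C$, then $x_{k-1}\ge\mu$ or $x_k\le-\mu$.*

*Proof.* Since $1-\mu\le e^{-\mu}$, it suffices to rule out that both $b_{k-1}$ and $b_{k+1}$ are at least $(1-\mu)b_k$. Suppose they are. Put $P=\sum_{y<k}\delta^{k-y}\eta_y$ and $Q=\sum_{y>k}\delta^{y-k}\eta_y$. Then

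$$b_k=P+\eta_k+Q,\qquad b_{k-1}=\delta b_k+(\delta^{-1}-\delta)P,\qquad b_{k+1}=\delta b_k+(\delta^{-1}-\delta)Q.$$

Hence

$$\min(P,Q)\ge\frac{\delta(1-\delta-\mu)}{1-\delta^2}\,b_k,\qquad \eta_k\le\frac{(1-\delta)^2+2\delta\mu}{1-\delta^2}\,b_k.$$

Reversing the class order if necessary, assume that $\eta$ is nonincreasing from $k$ onward. Then $Q\le\eta_k\,\delta(1-\delta^{C-2})/(1-\delta)$. Combining the three bounds gives

$$(1-\delta-\mu)(1-\delta)\le(1-\delta)^2(1-\delta^{C-2})+2\delta\mu,$$

that is, $(1-\delta)^2\delta^{C-2}\le(1+\delta)\mu$. With $\mu=\delta^{C-1}$ this says $\delta\ge1/3$, contradicting $\delta\le1/4$. ∎

### B. Unimodality for All Label Distributions

**Theorem 1 (Universal unimodality with recovery).** *Let $C\ge3$ and $0<\varepsilon\le1$. The loss $\ell_{\rm G}$ has the following properties.*

*(a) It is continuously differentiable and strongly convex in $d$. Hence $R_\eta$ has a unique finite minimizer for every $\eta\in\Delta$.*

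*(b) For every $\eta\in\Delta$, the minimizing $p$ is strictly unimodal.*

*(c) If $\eta$ is unimodal, then (4) holds. In particular, $\eta=\mathbf e_y$ gives the unique mode $y$.*

*Proof.* (a) The functions $\varphi$ and $V$ are continuously differentiable, so the loss is too. Let $f_k(t)=2b_ke^{t/2}+2b_{k+1}e^{-t/2}$. Then

$$R_\eta(d)=\sum_{k=1}^{C-1}\rho^kf_k(d_k)+\sum_{k=2}^{C-1}\rho^k\varphi\big(d_k+\mu-V(d_{k-1})\big),$$

and $f_k''\ge\sqrt{b_kb_{k+1}}\ge\mu$. Put $\psi(u,v)=\varphi(u-v)+v$, and regroup the risk as

$$\sum_{k=1}^{C-2}\rho^k(f_k-\rho V)(d_k)+\rho^{C-1}f_{C-1}(d_{C-1})+\sum_{k=2}^{C-1}\rho^k\psi\big(d_k+\mu,V(d_{k-1})\big).$$

Since $\rho V(t)=\tfrac\mu4(t_+)^2$, each $f_k-\rho V$ is $\tfrac\mu2$-strongly convex. The function $\psi$ is convex, and it is nondecreasing in $v$ because $\varphi'\le1$. As $V$ is convex, the last sum is convex. Thus $R_\eta$ is strongly convex with modulus $\mu\rho^{C-1}/2$. Taking $\eta=\mathbf e_y$ gives the same for the loss.

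(b) Suppose the minimizer has a valley at $k$, so that $d_{k-1}\le0\le d_k$. Then $V(d_{k-1})=0$, and the $k$-th penalty has argument at least $\mu$ and slope $1$. The next penalty, if present, contributes at least $-\rho^{k+1}V'(d_k)=-\rho^k\mu d_k/2$ to the derivative in $d_k$. Also $f_k'(d_k)\ge f_k'(0)+\mu d_k$. Therefore

$$\rho^{-k}\frac{\partial R_\eta}{\partial d_k}\ge(b_k-b_{k+1})+\mu d_k+1-\frac{\mu d_k}{2}>0,$$

since $b_k>0$ and $b_{k+1}\le1$. This contradicts stationarity.

(c) Each $f_k$ is minimized at $x_k$. We check that every penalty vanishes at $d=x$. This is immediate if $x_k\le-\mu$. Otherwise Lemma 1 gives $x_{k-1}\ge\mu$, and

$$V(x_{k-1})\ge\frac1\mu\ge\mu+\log\frac1\mu\ge\mu+x_k.$$

The penalties are nonnegative, so $x$ is the minimizer and $p\propto b$.

Finally, $b\ge\eta$ coordinatewise, and $\beta=\|b-\eta\|_1\le2\delta/(1-\delta)$. From $p=b/(1+\beta)$ we obtain

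$$\|p-\eta\|_1\le\frac{2\beta}{1+\beta}\le4\delta=\varepsilon,\qquad D_{\rm KL}(\eta\|p)\le\log(1+\beta)\le\varepsilon.\qquad∎$$

### C. Population Calibration

Let $\hat c$ be the predicted class, and fix any partition of $[0,1]$ into bins $J$. The population calibration errors are

$$\mathrm{ECE}=\sum_J\big|\mathbb E[(\mathbf 1_{Y=\hat c}-p_{\hat c})\mathbf 1_{p_{\hat c}\in J}]\big|,\qquad \mathrm{SCE}=\frac1C\sum_{k,J}\big|\mathbb E[(\mathbf 1_{Y=k}-p_k)\mathbf 1_{p_k\in J}]\big|.$$

**Corollary 1 (Calibration and accuracy).** *Let $(X,Y)$ have any joint law, and let $\alpha$ be the probability that $\eta(X)$ is not unimodal. The minimizer of $\mathbb E\,\ell_{\rm G}(z(X),Y)$ over measurable $z$ is almost surely strictly unimodal. Its ECE, its SCE, and its excess classification error over the Bayes rule are each at most $\varepsilon+2\alpha$.*

*Proof.* By strong convexity, the minimizer of $R_\eta$ is continuous in $\eta$. The population minimizer is therefore the pointwise one, up to null sets. Theorem 1 gives strict unimodality and $\mathbb E\|p(X)-\eta(X)\|_1\le\varepsilon+2\alpha$. Conditioning on $X$ bounds ECE and SCE by this expectation. For a mode $m$ of $\eta$, we also have $\eta_m-\eta_{\hat c}\le\|p-\eta\|_1$, because $p_{\hat c}\ge p_m$. ∎

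## III. Exact Recovery by Convex Losses

### A. Impossibility and Conditioning

Consider two properties of a loss.

- **(U)** For every full-support $\eta$, every minimizer of $R_\eta$ is unimodal.
- **(R$_\varepsilon$)** For every $\eta\in\mathcal U$, a minimizer exists, and every minimizer satisfies $\|p-\eta\|_1\le\varepsilon$.

Let $d^0=(0,0,-2,\dots,-2)\in\mathbb R^{C-1}$, and let $B$ be the closed Euclidean unit ball around $d^0$.

**Theorem 2 (The tolerance is necessary).** *Let $C\ge3$.*

*(a) No convex loss satisfies both (U) and (R$_0$).*

*(b) There are $c_C,\varepsilon_C>0$ with the following property. Suppose a convex loss satisfies (U) and (R$_\varepsilon$) with $0<\varepsilon\le\varepsilon_C$. If each $\ell(\cdot,y)$ is $L$-Lipschitz and $\lambda$-strongly convex on $B$, then $L/\lambda\ge c_C\,\varepsilon^{-1/2}$.*

*Proof.* Assume (U) and (R$_\varepsilon$), where $\varepsilon\ge0$ is small. Implied constants depend only on $C$. Write $\ell_y=\ell(\cdot,y)$. Finite convex functions are Lipschitz on $B$, so we may rescale to $L=1$.

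Let $\sigma(d)$ be the distribution with gaps $d$, and put $\eta^0=\sigma(d^0)$. On $B$, the entries of $\sigma$ are bounded below. A point of $B$ fails to be unimodal exactly when $d_1<0<d_2$. If $d$ is unimodal and $\|d-d^0\|\le1/2$, then (R$_\varepsilon$) places every minimizer of $R_{\sigma(d)}$ within $O(\varepsilon)$ of $d$, and hence in $B$.

Fix $\xi_y\in\partial\ell_y(d^0)$, and take $0<r\le1/2$ with $r^2\ge\varepsilon$.

**Step 1: Subgradients vary little near $d^0$.** Each point $d=d^0\pm r\mathbf e_i$ is unimodal. For $\eta=\sigma(d)$, we thus have $R_\eta(d)\le R_\eta(d^0)+O(\varepsilon)$. Since $\|\eta-\eta^0\|_1=O(r)$ and $|\ell_y(d)-\ell_y(d^0)|\le r$, it follows that

$$R_{\eta^0}(d)-R_{\eta^0}(d^0)\le O(r^2).$$

The subgradient inequality at these points gives $\|\sum_y\eta_y^0\xi_y\|=O(r)$.

Now consider the nonnegative convex functions

$$E_y(d)=\ell_y(d)-\ell_y(d^0)-\xi_y^\top(d-d^0).$$

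Their $\eta^0$-average is $O(r^2)$ at the points $d^0\pm r\mathbf e_i$. By convexity, each $E_y$ is $O(r^2)$ on $\{\|d-d^0\|_1\le r\}$.

Put $d^1=d^0+\frac r4(\mathbf e_2-\mathbf e_1)$ and choose $\zeta_y\in\partial\ell_y(d^1)$. Then $\zeta_y-\xi_y\in\partial E_y(d^1)$. Testing this subgradient at $d^1\pm\frac r2\mathbf e_i$ gives $\|\zeta_y-\xi_y\|=O(r)$.

**Step 2: There is a nearly flat direction.** The point $d^1$ is not unimodal. By (U), no combination of the $\zeta_y$ with strictly positive coefficients vanishes. Stiemke's lemma [14] states that in this situation some unit vector $w$ has $\zeta_y^\top w\ge0$ for all $y$. Hence $\xi_y^\top w\ge-O(r)$ for all $y$, while $\sum_y\eta^0_y\xi_y^\top w=O(r)$. Therefore

$$|\xi_y^\top w|=O(r)\qquad\text{for all }y.\tag{6}$$

At least one of $d^0\pm w/2$ is unimodal. Since (6) is symmetric in $w$, we may assume that $d^2=d^0+w/2$ is. Put $\eta=\sigma(d^2)$.

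**Step 3: Conclusion.** For (a), let $r\to0$ along a sequence on which $w$ converges. The limit satisfies $\xi_y^\top w=0$ for all $y$, and the corresponding $d^2$ is unimodal. The subgradient inequality gives $R_\eta(d^2)\ge R_\eta(d^0)$. By (R$_0$), $d^2$ minimizes $R_\eta$, so $d^0$ does too. This contradicts (R$_0$).

For (b), take $r=\sqrt\varepsilon$. The minimizer $d^\star$ of $R_\eta$ satisfies $d^\star-d^0=w/2+O(\varepsilon)$. Strong convexity and (6) give

$$0\ge R_\eta(d^\star)-R_\eta(d^0)\ge-O(\sqrt\varepsilon)+\tfrac\lambda2\|d^\star-d^0\|^2.$$

For small $\varepsilon$ we have $\|d^\star-d^0\|\ge1/4$, and so $\lambda=O(\sqrt\varepsilon)$. ∎

### B. The Envelope Loss

For full-support $\eta$, the supremum defining $\Psi(\eta)$ is attained. Indeed, any competitive $q$ has $\eta^\top\log q\ge-\log C$, which keeps its entries away from zero. Let $\mathcal N$ be the set of full-support $\eta$ with more than one maximizer.

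**Theorem 3 (Exact calibration outside a null set).** *The loss $\ell_{\rm E}$ is convex and equals cross-entropy on unimodal logits. Moreover:*

*(a) If $\eta$ is unimodal, then $R_\eta(z)-\inf R_\eta\ge D_{\rm KL}(\eta\|p)$ for all $z$. In particular, (R$_0$) holds.*

*(b) The set $\mathcal N$ has Lebesgue measure zero. For full-support $\eta\notin\mathcal N$, the minimizer is unique and $p$ is unimodal.*

*(c) For such $\eta$, we have $p_j=\eta_j$ at every mode $j$ of $p$. Every level set of $p$ has the same mass under $p$ and $\eta$.*

*Consequently, if $\eta(X)$ almost surely has full support and avoids $\mathcal N$, the population minimizer is unimodal with $\mathrm{ECE}=0$.*

*Proof.* Write $\Lambda(z)=\log\sum_ke^{z_k}$. The function $\Psi$ is convex, and $-\log C\le\Psi(\eta)\le\eta^\top\log\eta$. Hence $\Phi$ is finite and convex, and $\Phi\ge\Lambda$. Also $\Phi(z+t\mathbf 1)=\Phi(z)+t$. For unimodal $z$, we have $\Psi(\eta)\ge\eta^\top z-\Lambda(z)$ for all $\eta$, so $\Phi(z)=\Lambda(z)$.

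By definition, $R_\eta(z)=\Phi(z)-\eta^\top z\ge-\Psi(\eta)$. Taking $z=\log q$ with $q\in\mathcal U$ shows that $\inf R_\eta=-\Psi(\eta)$, with attainment when $\eta$ has full support.

(a) For unimodal $\eta$, mixing $\eta$ with a vanishing uniform component gives $\Psi(\eta)=\eta^\top\log\eta$. The claim follows from $\Phi\ge\Lambda$.

(b) For every maximizer $q$, the vector $\log q$ is a subgradient of $\Psi$ at $\eta$, relative to the simplex. Distinct maximizers give subgradients that differ by more than a shift. A finite convex function is differentiable almost everywhere [15, Thm. 25.5], so $\mathcal N$ is null.

Now let $q$ be the unique maximizer, and let $z$ minimize $R_\eta$. Then $\Phi(z)=\eta^\top z-\Psi(\eta)$. For $v\perp\mathbf 1$ and small $t>0$, let $q_t$ be a maximizer for $\eta+tv$. The definitions of $\Phi$ and $\Psi$ give

$$t\,v^\top z\le\Psi(\eta+tv)-\Psi(\eta)\le t\,v^\top\log q_t.$$

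The $q_t$ stay away from zero, and each limit point is a maximizer for $\eta$. Thus $q_t\to q$ as $t\to0$, and $v^\top z\le v^\top\log q$. Applying this to $\pm v$ shows that $z=\log q$ up to a shift, so $p=q$.

(c) The vector $\log q$ maximizes $\eta^\top z-\Lambda(z)$ over unimodal $z$. Let $S$ be a level set of $q$. Adding a small constant of either sign on $S$ preserves unimodality, so $\sum_{j\in S}(\eta_j-q_j)=0$. If $S$ is the top level set, raising any single coordinate $j\in S$ also preserves unimodality, so $\eta_j\le q_j$. The two facts give $\eta_j=q_j$ on $S$. The population statement follows by conditioning on $X$. ∎

By Theorem 2(a), the exceptional set in Theorem 3 cannot be removed.

## IV. Structural Theory of ORCU under Random Labels

We use two facts from [1, Appx. IV-B and IV-C]. For every $y$ and $s>0$, the loss (2) is strictly convex and coercive in $d$, and its minimizer has $r_k<0$ for all $k$. The first fact passes to mixtures, so every $R_\eta$ has a unique finite minimizer. The loss is also invariant under reversal of the class order.

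### A. Stationarity and Bias

Define

$$a_k=\sum_y\frac{G(k-y)}{Z_y}\eta_y,\qquad H_k=\sum_{j\le k}\eta_j,\qquad g_k=\sum_{j\le k}(p_j-a_j).$$

Then $|g_k|<1$ and $g_C=0$. The derivative of the expected cross-entropy term in $d_k$ is $-g_k$. At the minimizer, therefore,

$$g_k=H_k\hat I'(d_k)-(1-H_k)\hat I'(-d_k),\qquad 1\le k<C.\tag{7}$$

Since $0<\hat I'\le s$, with equality on $[-1/s^2,\infty)$,

$$d_k\ge-s^{-2}\ \Rightarrow\ g_k\ge s(2H_k-1),\qquad d_k\le s^{-2}\ \Rightarrow\ g_k\le s(2H_k-1).\tag{8}$$

**Proposition 1 (Failure at every scale).** *Let $C\ge3$ and $s>0$. The optimum for $\eta=(\mathbf e_1+\mathbf e_C)/2$ is not unimodal. Moreover, some unimodal $\eta$ has $|p_1-\eta_1|>0.03$.*

*Proof.* We use $1.386<Z_1<1.39$ and $Z_2>1.735$. For the first claim, $p$ is symmetric by uniqueness. If it were unimodal, then $p_1\le1/3$ and $d_1\ge0$. But then (8) gives $p_1\ge a_1\ge1/(2Z_1)>1/3$.

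For $s\le2$, take $\eta=(\mathbf e_1+\mathbf e_2)/2$. If $d_1\le s^{-2}$, then (8) gives $p_1\le a_1<0.47$. Otherwise $d_1>1/4$, and $p_1<1/(1+e^{1/4})<0.47$.

For $s>2$, take $\eta=\mathbf e_1$. If $p_1\ge0.97$, then $d_1<-3$. Equation (7) then gives $p_1<1/Z_1+1/6<0.9$, a contradiction. ∎

### B. Sharp Threshold on the Number of Classes

Put $v_y=1/Z_y\in(1/2,1)$, and extend $v$ and $\eta$ by zero outside $\{1,\dots,C\}$. Let $\gamma_t=G(t)-G(t+1)$, so that $\gamma_t\ge G(t)/2$ and $\sum_{t\ge T}\gamma_t=G(T)$. Direct computation gives

$$a_{k+1}-a_k=\sum_{t\ge0}\gamma_t\big(\eta_{k+1+t}v_{k+1+t}-\eta_{k-t}v_{k-t}\big),\tag{9}$$

$$v_{y+1}-v_y=v_yv_{y+1}\big(G(C-y)-G(y)\big),\qquad 1\le y<C.\tag{10}$$

By (10) and symmetry, $v_y$ increases with the distance from $y\in\{1,\dots,C\}$ to $(C+1)/2$.

**Lemma 2 (Location of a valley).** *Suppose $\eta$ is unimodal and the optimum has a valley. After possibly reversing the class order, there is an index $1<k<C$ such that $\eta$ is nonincreasing from $k$ onward and*

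$$a_{k+1}\ge a_k,\qquad \min(p_{k-1},p_k,p_{k+1})>2s\eta_k,\qquad \big|H_k-\tfrac12\big|<\tfrac1{2s}.\tag{11}$$

*Proof.* Let $j$ be the valley. We may assume that $\eta$ is nonincreasing from $j$ onward. By (8),

$$p_j-a_j=g_j-g_{j-1}\ge2s\eta_j.$$

Let $l>j$ be the first index with $d_l<0$, or $l=C$ if there is none. Then $p_j\le\dots\le p_l$. By (8), together with $g_C=0\le s$ when $l=C$,

$$p_l-a_l\le2s\eta_l\le2s\eta_j.$$

Hence $a_l\ge a_j$, and some $k\in[j,l-1]$ has $a_{k+1}\ge a_k$. The entries $p_{k-1},p_k,p_{k+1}$ are all at least $p_j>2s\eta_k$. Finally, $d_{j-1}\le0\le d_k$ and (8) give

$$-1<g_{j-1}\le s(2H_{j-1}-1)\le s(2H_k-1)\le g_k<1.\qquad∎$$

**Theorem 4 (Sharp unimodality threshold).** *There are absolute constants $K$ and $s_0$ such that the following hold for $C\ge3$.*

*(a) If $C\le3s-1$, the ORCU optimum is strictly unimodal for every unimodal $\eta$.*

*(b) The same holds if $s\ge s_0$ and $C\le4s^3-Ks^2$.*

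*(c) For every $s>0$, if $C>4(s+1)(s^2+3)$, the optimum for uniform $\eta$ is not unimodal.*

*Proof.* For (a) and (b), suppose there is a valley. Take $k$ from Lemma 2 and put $h=\eta_k$. In both cases $s>1$, and

$$(C-k)h\ge1-H_k>\frac{s-1}{2s}>0.\tag{12}$$

(a) The middle inequality in (11) gives $h<1/(6s)$. Then (12) gives $C-k>3(s-1)$. Since $k\ge2$, we obtain $C>3s-1$, a contradiction.

(b) Let $s$ be large. All implied constants are absolute. For an index $i<C$, put $\tau_i=|H_i-\frac12|+\frac1s$. We claim that

$$\tau_i\le\tfrac14\quad\Longrightarrow\quad|d_i|\le(1+8\tau_i)/s^2.\tag{13}$$

Indeed, if $d_i<-s^{-2}$, then (7) gives

$$s^2|d_i|=\frac{H_i}{1-H_i+g_i/s}\le\frac{1/2+\tau_i}{1/2-\tau_i}\le1+8\tau_i.$$

The case $d_i>s^{-2}$ is symmetric, and the remaining case is immediate.

**Step 1: A coarse bound on $h$.** For $0\le t\le1/(8h)$, (12) gives $k+t<C$. Also $\tau_{k+t}\le\frac3{2s}+\frac18\le\frac14$, so $|d_{k+t}|\le3/s^2$. It follows that $p_{k+t}\ge2she^{-3}$ for $0\le t\le\min(s^2,1/(8h))$. Summing yields

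$$1\ge2e^{-3}\min(s^3h,\,s/8).$$

For large $s$, this forces $h=O(s^{-3})$. By (12), $C-k=\Omega(s^3)$.

**Step 2: Control of $\eta$ to the left of $k$.** Suppose $\eta_{k-T}=(1+\theta)h$ with $1\le T<k$ and $\theta>0$. Unimodality gives $\eta_i\ge h$ on $[k-T,k]$, while $\eta_i\le h$ for $i>k$. From (9) and $a_{k+1}\ge a_k$,

$$0\le E-\frac\theta4G(T)+G(T+1),\qquad E=\max_{0\le t\le T}(v_{k+1+t}-v_{k-t})_+.\tag{14}$$

Set $W=\lceil s^2\log s\rceil$, and distinguish two cases.

If $k\le C/2$, then $k+1+t$ is no farther from the center than $k-t$, so $E=0$. Thus $\theta\le4e^{-2T-1}$ for every such $T$. These bounds sum to less than $1$, so $1=\sum_i\eta_i\le(C+1)h$.

If $k>C/2$, then (12) gives $Ch\ge1-1/s$. For $T\le W$, Step 1 gives $C-k\ge2T+1$. By (10),

$$E\le\sum_{y\le k+T}G(C-y)\le2G(C-k-T)\le2G(T+1).$$

Then (14) gives $\theta\le12e^{-3}<1$.

In both cases,

$$C\ge\frac{1-1/s}{h}-1,\qquad \eta_i\le2h\quad\text{for all }i\ge k-W.\tag{15}$$

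**Step 3: Mass on both sides of $k$.** The window $[k-W,k+W]$ has $\eta$-mass $O(hW)=o(1)$, and $H_k=\frac12+o(1)$. The window therefore lies strictly between $1$ and $C$. For $|t|\le W$, we have $\tau_{k+t}\le\frac3{2s}+2h|t|\le\frac14$. By (11) and (13),

$$p_{k+t}\ge2sh\exp\Big(-\frac{|t|}{s^2}\Big(1+\frac{12}s+16h|t|\Big)\Big)\ge2sh\,e^{-|t|/s^2}\Big(1-\frac{12|t|}{s^3}-\frac{16ht^2}{s^2}\Big).$$

Now use $h=O(s^{-3})$ together with

$$\sum_{|t|\le W}e^{-|t|/s^2}=2s^2-O(s),\qquad \sum_t|t|e^{-|t|/s^2}=O(s^4),\qquad \sum_tt^2e^{-|t|/s^2}=O(s^6).$$

Summing over the window gives $1\ge2sh\,(2s^2-O(s))$. By (15), $C\ge4s^3-O(s^2)$, which is a contradiction for $K$ large enough.

(c) Let $\eta$ be uniform and put $m=\lfloor C/2\rfloor+1$. We first show that $a_{k+1}>a_k$ for $m\le k\le C-3$. Put $D=C-k\ge3$, and consider (9) multiplied by $C$. The terms with $t<D$ are nonnegative, because $v_{k-t}\le v_{k+t}\le v_{k+1+t}$. The remaining terms sum to at least $-G(D)$. By (10), the term $t=1$ is at least

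$$\gamma_1(v_{k+2}-v_{k+1})\ge\frac{\gamma_1}{4}\big(G(D-1)-G(k+1)\big)\ge\frac{G(D-1)}{24}\ge\frac{e^5}{24}G(D)>G(D).$$

This proves the claim.

Suppose now that $p$ is unimodal. It is symmetric by uniqueness, so $d_{m-1}\ge0$ and $d_k\le0$ for $k\ge m$. Put $u_k=s(2H_k-1)-g_k$. By (8), $u_{m-1}\le0\le u_m$. Moreover,

$$u_k-u_{k-1}=\frac{2s}C+a_k-p_k.$$

At $k=m$ this increment is nonnegative. Since $a_m\le2/C$, we obtain $p_m\le2(s+1)/C$.

The increments increase strictly for $m\le k\le C-2$, because $a$ increases strictly and $p$ does not increase. Hence $u_k>0$ for $m<k\le C-2$. By (8), $d_k<-s^{-2}$ for these $k$. Summing the resulting geometric series, and bounding $p_C$ by $p_m$, gives

$$1\le2\sum_{k\ge m}p_k\le2p_m\Big(2+\frac1{1-e^{-1/s^2}}\Big)\le\frac{4(s+1)(s^2+3)}C.$$

This contradicts the assumption on $C$. ∎

Part (c) concerns the exact shape of the optimum and gives no lower bound on the depth of the valley.

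### C. Hinge Repair at All Scales

**Proposition 2 (One hinge suffices).** *Let $\ell=\ell_{\rm ORCU}+\sum_k(r_k)_+$. For every $s>0$, $C\ge3$, and $\eta\in\Delta$, the minimizer of $R_\eta$ is unique, finite, and unimodal. For $\eta=\mathbf e_y$, it equals the ORCU minimizer.*

*Proof.* The added term is convex and nonnegative, so strict convexity and coercivity persist. It vanishes at the per-sample ORCU minimizer, which proves the last claim.

Suppose $d_i<0<d_j$ with $i<j$. The risk is differentiable in these two coordinates. The hinge adds $H_j$ to the right side of (7) at $j$, and $-(1-H_i)$ at $i$. Hence

$$g_j\ge s(2H_j-1)+H_j,\qquad g_i\le s(2H_i-1)-(1-H_i).$$

Subtracting gives $g_j-g_i\ge1+(2s+1)(H_j-H_i)\ge1$. But $g_j-g_i=\sum_{i<k\le j}(p_k-a_k)<1$, a contradiction. ∎
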